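\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\bar x}
\newcommand{\mx}{\max_{1\le i\le n}}

\title{Transversality Properties:\\ A Direct Proof of the Slope Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cuong and Kruger used the Ekeland variational principle to obtain slope conditions for the nonlinear semitransversality, subtransversality and transversality of finitely many closed sets in a Banach space. We prove their three theorems, with unchanged hypotheses and constants, directly from the completeness of the space. The proof consists of one recursive choice and one telescoping identity with three nonnegative terms. It uses no variational principle, partial order, nested sets or transfinite induction. We also show that the subtransversality theorem implies the weak form of Ekeland's principle, so some existence argument of this strength has to appear in any proof.
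\end{abstract}

\noindent\textbf{Keywords} Transversality $\cdot$ Subtransversality $\cdot$ Semitransversality $\cdot$ Slope $\cdot$ Error bound

\smallskip
\noindent\textbf{Mathematics Subject Classification} 49J52 $\cdot$ 49J53

\section{Introduction}

Transversality properties say that sets which almost meet near a reference point do meet, and bound the distance to a common point. They serve as qualification conditions in nonsmooth calculus and as hypotheses in convergence theorems for projection methods. Their H\"older versions were studied by Kruger and Thao \cite{KruTha}. Cuong and Kruger \cite{CuoKru21} allowed a general nonlinear rate $\varphi$. Their main results, \cite[Theorems~4.1--4.3]{CuoKru21}, derive each of the three basic properties from a lower bound on the nonlocal slope of a residual function. The local and H\"older slope conditions in that paper are consequences of these theorems.

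The proofs in \cite{CuoKru21} are three parallel arguments by contradiction. In each of them, the existence step is delegated to the Ekeland variational principle \cite{Eke74}, quoted as \cite[Lemma~1.1]{CuoKru21}. Their common part is an error bound at a fixed point. Statements of this type go back to Takahashi \cite{Tak} and to the Basic Lemma of Ioffe \cite{Iof}. A general version, again deduced from Ekeland's principle, is \cite[Proposition~3.1]{CuoKru22}. For two sets and linear $\varphi$, Apostolov, Bivas and Ribarska \cite[Lemma~3.4]{ApoBivRib} obtain a related estimate by transfinite induction instead.

The shortest complete route to the three theorems that we can assemble from the literature thus has two stages. First one proves Ekeland's principle by descending through nested sets, as in \cite{Eke79} or in the concise account \cite[Section~3.2]{Gig}. Then one applies it as in \cite{CuoKru22}.

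The purpose of this note is to replace both stages by the few lines which prove Lemma~\ref{L}. We define the \emph{gain} of a move as the decrease of the residual minus a fixed multiple of the distance travelled, and always collect at least half of the best gain. After any number of moves,
\[
\text{gain collected}\;+\;\text{cost of travel}\;+\;\text{current residual}\;=\;\text{initial residual}.
\]
The three terms on the left are nonnegative, and the resulting bound on each gives one of the three facts needed about the limit point. The statements of the lemma and of the theorems are known; our contribution is the proof. Remark~\ref{R} compares it with the earlier arguments and credits the ideas it shares with them.

Throughout, $\Omega_1,\ldots,\Omega_n$ $(n\ge2)$ are closed subsets of a Banach space $X$, and $\bx\in\cap_{i=1}^n\Omega_i$. We write $B_r(x)$ for an open ball, $d(x,\Omega)$ for the distance from a point to a set, and $]a,b[$ for an open interval. The index $i$ always runs from $1$ to $n$.

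Section~\ref{S2} recalls the three properties and proves the lemma. In Section~\ref{S3} the theorems are obtained from it by choosing a starting point. Section~\ref{S4}, which is not needed for the proof, explains why the existence step cannot be bypassed.

\section{Definitions and the Basic Estimate}\label{S2}

Fix a continuous strictly increasing function $\varphi$ mapping $\R_+$ onto $\R_+$; in particular, $\varphi(0)=0$. The following properties are those of \cite[Definition~2.1]{CuoKru21}.

\begin{definition}\label{D}
Let $\delta,\delta_1,\delta_2>0$. At the point $\bx$, the collection $\{\Omega_1,\ldots,\Omega_n\}$ is called
\begin{enumerate}
\item \emph{$\varphi$-semitransversal with $\delta$} if
\[
\bigcap_{i=1}^n(\Omega_i-x_i)\cap B_\rho(\bx)\ne\emptyset
\]
whenever $x_i\in X$ and $\varphi(\mx\|x_i\|)<\rho<\delta$;

\item \emph{$\varphi$-subtransversal with $\delta_1$ and $\delta_2$} if
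\[
\bigcap_{i=1}^n\Omega_i\cap B_\rho(x')\ne\emptyset
\]
whenever $x'\in B_{\delta_2}(\bx)$ and $\varphi(\mx d(x',\Omega_i))<\rho<\delta_1$;

\item \emph{$\varphi$-transversal with $\delta_1$ and $\delta_2$} if
\[
\bigcap_{i=1}^n(\Omega_i-\omega'_i-v_i)\cap B_\rho(0)\ne\emptyset
\]
whenever $\omega'_i\in\Omega_i\cap B_{\delta_2}(\bx)$, $v_i\in X$ and $\varphi(\mx\|v_i\|)<\rho<\delta_1$.
\end{enumerate}
\end{definition}

Each property asks for a zero of a residual function in a prescribed ball. The next lemma produces such a zero.

\begin{lemma}\label{L}
Let $(Z,d)$ be a complete metric space, $f:Z\to\R_+$ be continuous, $z_0\in Z$ and $r>f(z_0)$. Suppose that
\begin{equation}\label{slope}
\sup_{w\in Z,\;w\ne z}\frac{f(z)-f(w)}{d(z,w)}\ge1
\end{equation}
for all $z\in B_r(z_0)$ with $0<f(z)\le f(z_0)$. Then $f$ has a zero in $B_r(z_0)$.
\end{lemma}

\begin{proof}
Fix a number $c$ with $f(z_0)/r<c<1$, and define the gain
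\[
G(z,w):=f(z)-f(w)-c\,d(z,w).
\]
Since $G(z,z)=0$ and $G(z,w)\le f(z)$, we can choose $z_1,z_2,\ldots$ successively so that
\begin{equation}\label{rule}
2\,G(z_k,z_{k+1})\ge\sup_{w\in Z}G(z_k,w)\ge0
\end{equation}
(take $z_{k+1}:=z_k$ if the supremum is $0$). By the definition of $G$, for every $m$,
\begin{equation}\label{id}
\sum_{k=0}^{m-1}G(z_k,z_{k+1})\;+\;c\sum_{k=0}^{m-1}d(z_k,z_{k+1})\;+\;f(z_m)\;=\;f(z_0).
\end{equation}
The three terms on the left are nonnegative, so each is at most $f(z_0)$.

The bound on the second term shows that $(z_k)$ is a Cauchy sequence and that its limit $z$ satisfies $d(z,z_0)\le f(z_0)/c<r$. The bound on the third gives $f(z)\le f(z_0)$. The bound on the first gives $G(z_k,z_{k+1})\to0$, so by \eqref{rule},
\[
G(z,w)=\lim_{k\to\infty}G(z_k,w)\le0\quad\text{for all }w\in Z.
\]
Thus all the quotients in \eqref{slope} at this $z$ are at most $c<1$. By the hypothesis, $f(z)=0$.
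\end{proof}

\begin{remark}\label{R}
\begin{enumerate}
\item The usual proof of Ekeland's principle \cite{Eke79,Gig} works with the sets $S(z):=\{w\mid G(z,w)\ge0\}$. One checks that they are closed and that $w\in S(z)$ implies $S(w)\subset S(z)$. One then lowers $f$ at least halfway to its infimum over $S(z_k)$, uses the nesting to show that these sets shrink, and shows that the limit belongs to all of them and is minimal. The halving in \eqref{rule} is borrowed from that proof, but it is applied to a different quantity: the gain, maximized over the whole space. The competitors $w$ then do not depend on $k$, and one can pass to the limit with $w$ fixed. This removes the sets $S(z)$ and all the verifications concerning them.

\item An earlier method that avoids an order is the `long orbit or empty value' principle of Ivanov and Zlateva \cite{IvaZla}; see also \cite{IvaKamZla}. It is the closest in spirit to ours, and the idea of letting continuity take the place of transitivity is found there. That method takes long steps within sets of admissible moves. It requires a persistence property of these sets, an argument by contradiction at the limit of the orbit, and the exclusion of orbits of infinite length. In \eqref{id}, the length of the orbit and the stationarity of its limit are controlled together.

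\item Rule \eqref{rule} is an inexact proximal step for $f$ with the penalty $c\,d(z_k,\cdot)$. In finite dimensions a single exact step suffices, as observed by Hiriart-Urruty \cite{Hir}. Processes with a cost of moving were linked to Ekeland's principle by Attouch and Soubeyran \cite{AttSou}.
\end{enumerate}
\end{remark}

\section{Slope Sufficient Conditions}\label{S3}

We use the norm and the residual function of \cite{CuoKru21}. Fix any $\gamma>0$ and equip $X^{n+1}$ with the norm
\[
\|(u_1,\ldots,u_n,u)\|_\gamma:=\max\Big\{\|u\|,\;\gamma\mx\|u_i\|\Big\}.
\]
The closed subset $Z:=\Omega_1\times\ldots\times\Omega_n\times X$ is a complete metric space. Given translations $x_1,\ldots,x_n\in X$, define continuous functions on $Z$ by
\[
g(u_1,\ldots,u_n,u):=\mx\|u_i-x_i-u\|,\qquad f:=\varphi\circ g.
\]
At a point $z=(\omega_1,\ldots,\omega_n,x)\in Z$, inequality \eqref{slope} becomes the slope inequality of \cite{CuoKru21}:
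\begin{equation}\label{S}
\sup_{\substack{(u_1,\ldots,u_n,u)\in Z\\(u_1,\ldots,u_n,u)\ne z}}
\frac{\varphi\big(\mx\|\omega_i-x_i-x\|\big)-\varphi\big(\mx\|u_i-x_i-u\|\big)}
{\|(u_1,\ldots,u_n,u)-(\omega_1,\ldots,\omega_n,x)\|_\gamma}\ge1.
\end{equation}
In this setting the lemma reads as follows.

\begin{proposition}\label{P}
Let $x_i\in X$, $z_0=(\omega'_1,\ldots,\omega'_n,x')\in Z$ and $f(z_0)<\min\{\lambda,\rho\}$. Suppose that \eqref{S} holds at every $z=(\omega_1,\ldots,\omega_n,x)\in Z$ with
\begin{equation}\label{test}
\|x-x'\|<\lambda,\qquad\mx\|\omega_i-\omega'_i\|<\frac\lambda\gamma,\qquad0<g(z)\le g(z_0).
\end{equation}
Then $\cap_{i=1}^n(\Omega_i-x_i)\cap B_\rho(x')\ne\emptyset$.
\end{proposition}

\begin{proof}
Conditions \eqref{test} say that $z\in B_\lambda(z_0)$ and $0<f(z)\le f(z_0)$. Lemma~\ref{L} with $r:=\min\{\lambda,\rho\}$ gives a zero $(\omega_1,\ldots,\omega_n,x)$ of $f$ in $B_r(z_0)$. Then $\|x-x'\|<\rho$ and $x=\omega_i-x_i\in\Omega_i-x_i$ for all $i$.
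\end{proof}

The next three statements are Theorems~4.1, 4.2 and 4.3 of \cite{CuoKru21}, respectively.

\subsection{Semitransversality}

\begin{theorem}\label{T1}
Let $\delta>0$. Suppose that, for any $x_i\in X$ with $0<\mx\|x_i\|<\varphi^{-1}(\delta)$, there is a $\lambda\in\,]\varphi(\mx\|x_i\|),\delta[$ such that \eqref{S} holds whenever $x\in X$ and $\omega_i\in\Omega_i$ satisfy
\begin{equation}\label{test1}
\begin{gathered}
\|x-\bx\|<\lambda,\qquad\mx\|\omega_i-\bx\|<\frac\lambda\gamma,\\
0<\mx\|\omega_i-x_i-x\|\le\mx\|x_i\|.
\end{gathered}
\end{equation}
Then $\{\Omega_1,\ldots,\Omega_n\}$ is $\varphi$-semitransversal at $\bx$ with $\delta$.
\end{theorem}

\begin{proof}
Let $x_i$ and $\rho$ be as in Definition~\ref{D}(i). If all the $x_i$ are zero, $\bx$ is the required point. Otherwise take $\lambda$ from the hypothesis and set $z_0:=(\bx,\ldots,\bx,\bx)$. Then $g(z_0)=\mx\|x_i\|$, so $f(z_0)<\min\{\lambda,\rho\}$ and \eqref{test} coincides with \eqref{test1}. Proposition~\ref{P} gives the required point.
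\end{proof}

\subsection{Subtransversality}

\begin{theorem}\label{T2}
Let $\delta_1,\delta_2>0$. Suppose that, for any $x'\in B_{\delta_2}(\bx)$ with $0<\mx d(x',\Omega_i)<\varphi^{-1}(\delta_1)$, there is a $\lambda\in\,]\varphi(\mx d(x',\Omega_i)),\delta_1[$ such that \eqref{S} holds with $x_1=\ldots=x_n=0$ whenever $x\in X$ and $\omega_i,\omega'_i\in\Omega_i$ satisfy
\begin{equation}\label{test2}
\begin{gathered}
\|x-x'\|<\lambda,\qquad\mx\|\omega_i-\omega'_i\|<\frac\lambda\gamma,\\
0<\mx\|\omega_i-x\|\le\mx\|\omega'_i-x'\|<\varphi^{-1}(\lambda).
\end{gathered}
\end{equation}
Then $\{\Omega_1,\ldots,\Omega_n\}$ is $\varphi$-subtransversal at $\bx$ with $\delta_1$ and $\delta_2$.
\end{theorem}

\begin{proof}
Let $x'$ and $\rho$ be as in Definition~\ref{D}(ii). If all the distances $d(x',\Omega_i)$ are zero, $x'$ is the required point, since the sets are closed. Otherwise take $\lambda$ from the hypothesis and choose $\omega'_i\in\Omega_i$ with $\|\omega'_i-x'\|<\varphi^{-1}(\min\{\lambda,\rho\})$. Set $x_i:=0$ and $z_0:=(\omega'_1,\ldots,\omega'_n,x')$. Then $f(z_0)<\min\{\lambda,\rho\}$, and \eqref{test} implies \eqref{test2}. Proposition~\ref{P} gives the required point.
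\end{proof}

\subsection{Transversality}

\begin{theorem}\label{T3}
Let $\delta_1,\delta_2>0$. Suppose that, for any $\omega'_i\in\Omega_i\cap B_{\delta_2}(\bx)$ and $\xi\in\,]0,\varphi^{-1}(\delta_1)[$, there is a $\lambda\in\,]\varphi(\xi),\delta_1[$ such that \eqref{S} holds whenever $x,x_i\in X$ and $\omega_i\in\Omega_i$ satisfy
\begin{equation}\label{test3}
\begin{gathered}
\|x-\bx\|<\lambda,\qquad\mx\|\omega_i-\omega'_i\|<\frac\lambda\gamma,\\
0<\mx\|\omega_i-x_i-x\|\le\mx\|\omega'_i-x_i-\bx\|=\xi.
\end{gathered}
\end{equation}
Then $\{\Omega_1,\ldots,\Omega_n\}$ is $\varphi$-transversal at $\bx$ with $\delta_1$ and $\delta_2$.
\end{theorem}

\begin{proof}
Let $\omega'_i$, $v_i$ and $\rho$ be as in Definition~\ref{D}(iii), and put $\xi:=\mx\|v_i\|$. If $\xi=0$, the origin is the required point. Otherwise take $\lambda$ from the hypothesis, and set $x_i:=\omega'_i+v_i-\bx$ and $z_0:=(\omega'_1,\ldots,\omega'_n,\bx)$. Then $g(z_0)=\xi$, so $f(z_0)<\min\{\lambda,\rho\}$ and \eqref{test} coincides with \eqref{test3}. Proposition~\ref{P} gives an $x\in B_\rho(\bx)$ with $x+x_i\in\Omega_i$ for all $i$. Hence $x-\bx$ belongs to $B_\rho(0)$ and to every $\Omega_i-\omega'_i-v_i$.
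\end{proof}

The conditions in terms of local slopes, \cite[Corollaries~4.1, 4.5 and 4.9]{CuoKru21}, follow without a separate chain rule.

\begin{corollary}\label{C}
Theorems~\ref{T1}--\ref{T3} remain true if inequality \eqref{S} at $z$ is replaced by
\begin{equation}\label{loc}
\limsup_{w\to z,\;w\in Z\setminus\{z\}}\frac{f(z)-f(w)}{\|w-z\|_\gamma}\ge1.
\end{equation}
If $\varphi$ has a positive derivative on $]0,+\infty[$, it can also be replaced by
\begin{equation}\label{loc2}
\varphi'(g(z))\limsup_{w\to z,\;w\in Z\setminus\{z\}}\frac{g(z)-g(w)}{\|w-z\|_\gamma}\ge1.
\end{equation}
\end{corollary}

\begin{proof}
An upper limit does not exceed the supremum, so \eqref{loc} implies \eqref{S}. The function $g$ is Lipschitz, and $g(z)>0$ at all the points tested. For differentiable $\varphi$ we therefore have
\[
f(z)-f(w)=\varphi'(g(z))\big(g(z)-g(w)\big)+o(\|w-z\|_\gamma)\quad\text{as }w\to z,
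\]
and \eqref{loc2} is equivalent to \eqref{loc}.
\end{proof}

\begin{remark}
The H\"older conditions of \cite[Section~4]{CuoKru21} are the case $\varphi(t)=\alpha^{-1}t^q$ of the statements above.
\end{remark}

\section{Subtransversality and the Variational Principle}\label{S4}

The limit $z$ in the proof of Lemma~\ref{L} minimizes $f+c\,d(z,\cdot)$. That proof therefore also establishes a form of Ekeland's principle for continuous functions. One might hope that the linear structure of $X$ and the special form of $g$ allow one to avoid an existence result of this strength altogether. They do not: the next statement, which is the weak form of the principle \cite{Eke74}, follows from Theorem~\ref{T2} for two sets and linear $\varphi$, with no further iteration.

\begin{proposition}
Let $M$ be a complete metric space, and let $h:M\to\R\cup\{+\infty\}$ be lower semicontinuous, bounded below and finite at some point $p_0$. For every $\kappa\in\,]0,1]$ there is a $p\in M$ such that $h(p)\le h(q)+\kappa\,d(p,q)$ for all $q\in M$.
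\end{proposition}

\begin{proof}[Derivation from Theorem~\ref{T2}]
Suppose there is no such $p$. We may assume that $h\ge1$ and, by the Kuratowski embedding, that $M$ is a closed subset of a Banach space $E\ne\{0\}$. Let $X:=E\times\R$ with the maximum norm, $\gamma:=1$ and $\varphi(t):=2(1+\kappa^{-1})t$. Put $x':=(p_0,h(p_0))$ and choose $\bx\in E\times\{0\}$ with $\rho:=\|x'-\bx\|>\varphi(h(p_0))$. The sets
\[
\Omega_1:=\{(p,t)\in M\times\R\mid h(p)\le t\}\cup\{\bx\},\qquad\Omega_2:=E\times\{0\}
\]
are closed and meet only at $\bx$.

We check \eqref{S}, with $x_1=x_2=0$, at any $z=(\omega_1,\omega_2,x)\in Z$ with $a:=g(z)>0$. If $\omega_1=\bx$, set $u_1:=\bx$ and $s:=0$. Otherwise $\omega_1=(p,t)$ with $h(p)\le t\le\|\omega_1-\omega_2\|\le2a$, and there is a $q$ with $h(q)+\kappa\,d(p,q)<t$. In this case set $u_1:=(q,h(q))$ and $s:=h(q)/t$. In both cases,
\[
0\le s<1,\qquad\|u_1-\omega_1\|\le2\kappa^{-1}(1-s)a.
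\]
Apply the map $v\mapsto u_1+s(v-\omega_1)$ to the three components of $z$, and call the result $w$. The image of $\omega_2$ has last coordinate $0$, so $w\in Z$. Also $g(w)=sa$, so $w\ne z$. Each component $v$ of $z$ satisfies $\|v-\omega_1\|\le2a$, and consequently
\[
\|w-z\|_\gamma\le\|u_1-\omega_1\|+2(1-s)a\le\varphi((1-s)a)=f(z)-f(w).
\]
This proves \eqref{S}.

Theorem~\ref{T2} now applies with any $\delta_1,\delta_2>\rho$. Since $d(x',\Omega_1)=0$ and $d(x',\Omega_2)=h(p_0)$, it yields $\bx\in B_\rho(x')$, contrary to the definition of $\rho$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ApoBivRib}
Apostolov, S., Bivas, M., Ribarska, N.: Characterizations of some transversality-type properties. arXiv:2005.09709 (2020)

\bibitem{AttSou}
Attouch, H., Soubeyran, A.: Worthwhile-to-move behaviors as temporary satisficing without too many sacrificing processes. arXiv:0905.1238 (2009)

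\bibitem{CuoKru21}
Cuong, N.D., Kruger, A.Y.: Transversality properties: primal sufficient conditions. Set-Valued Var. Anal. \textbf{29}, 221--256 (2021). arXiv:1902.06186

\bibitem{CuoKru22}
Cuong, N.D., Kruger, A.Y.: Error bounds revisited. Optimization \textbf{71}, 1021--1053 (2022). arXiv:2012.03941

\bibitem{Eke74}
Ekeland, I.: On the variational principle. J. Math. Anal. Appl. \textbf{47}, 324--353 (1974)

\bibitem{Eke79}
Ekeland, I.: Nonconvex minimization problems. Bull. Amer. Math. Soc. (N.S.) \textbf{1}(3), 443--474 (1979)

\bibitem{Gig}
Gigli, N.: Some examples of use of transfinite induction in analysis. arXiv:2512.16973 (2025)

\bibitem{Hir}
Hiriart-Urruty, J.-B.: A short proof of the variational principle for approximate solutions of a minimization problem. Amer. Math. Monthly \textbf{90}, 206--207 (1983)

\bibitem{Iof}
Ioffe, A.D.: Metric regularity and subdifferential calculus. Russian Math. Surveys \textbf{55}, 501--558 (2000)

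\bibitem{IvaKamZla}
Ivanov, M., Kamburova, D., Zlateva, N.: On Long Orbit Empty Value (LOEV) principle. arXiv:2407.07189 (2024)

\bibitem{IvaZla}
Ivanov, M., Zlateva, N.: Long orbit or empty value principle, fixed point and surjectivity theorems. C. R. Acad. Bulgare Sci. \textbf{69}, 553--562 (2016)

\bibitem{KruTha}
Kruger, A.Y., Thao, N.H.: About $[q]$-regularity properties of collections of sets. J. Math. Anal. Appl. \textbf{416}(2), 471--496 (2014)

\bibitem{Tak}
Takahashi, W.: Existence theorems generalizing fixed point theorems for multivalued mappings. In: Fixed Point Theory and Applications, Pitman Res. Notes Math. Ser., vol.~252, pp.~397--406. Longman, Harlow (1991)

\end{thebibliography}
\end{document}
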